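# Convex quadratic programming with less than one matrix inversion per bit

Claude

*Autonomous unpublished manuscript*

We give a deterministic primal-dual interior point algorithm that solves a convex quadratic program with $n$ variables and size $L$ exactly in $O(L/\log n)$ iterations. Each iteration takes one matrix inversion and $O(n^{2+\varepsilon})$ further operations, for any fixed $\varepsilon>0$. If matrices can be multiplied in $O(n^\theta)$ operations with $\theta>2$, the total is $O(n^\theta L/\log n)$. When at least $n^\delta$ problems with the same two matrices are given together, a randomized version lowers the exponent itself, to $O(n^{\beta(\delta)+\varepsilon}L)$ expected operations per problem. Here $\beta(\delta)$ is strictly below the matrix multiplication exponent $\omega$ for every $\delta>0$, unless $\omega=2$, and $\beta(\delta)\to2$ as $\delta\to\infty$. All bounds count exact arithmetic operations.

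*Key Words:* Interior-point methods, convex quadratic programming, linear complementarity, long steps, rectangular matrix multiplication, amortized complexity.

## 1. Introduction

Monteiro and Adler [19] solve a convex quadratic programming (QP) problem in $O(\sqrt nL)$ iterations and $O(n^3L)$ arithmetic operations. Their total equals the cost of $O(L)$ classical matrix inversions, that is, a constant number for each bit of accuracy. The fastest later methods reach this rate, up to small factors, with fast inversion. We go below it in two ways.

First, every convex QP problem can be solved deterministically with $O(L/\log n)$ inversions, and these dominate the work. With any multiplication algorithm of cost $O(n^\theta)$, $2<\theta\le3$, the total is $O(n^\theta L/\log n)$ (Theorem 6.1).

Second, suppose that $n^\delta$ problems are given at once, with the same constraint matrix and the same quadratic form but with arbitrary right hand sides and linear costs. The saving is then a power of $n$, provided $\omega>2$. For polynomially many problems, the expected cost of each is $O(n^{2+\varepsilon}L)$ (Theorem 6.2). No conditioning or sparsity is assumed, and the solutions need not be close to one another. For a single problem we obtain only the logarithmic saving.

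Kojima, Mizuno and Yoshise [15] proved the $O(n^3L)$ bound independently, for monotone complementarity problems. For linear programming, Anstreicher [2] lowered it to $O(n^3L/\log n)$ by using an outdated matrix as a preconditioner. Fast multiplication was brought in by Vaidya [24], and later by Cohen, Lee and Song [6], van den Brand [4] and Jiang, Song, Weinstein and Zhang [13]. Lee, Song and Zhang [17] treat convex objectives. These bounds contain terms that exceed $n^\omega$ when $\omega$ is near 2.

The work closest to ours is that of Jiang, Kyng and Zöcklein [12], who solve linear programs in $n^{\omega+o(1)}$ expected operations per bit. They invert one matrix for each constant-factor reduction of the gap, and recenter by randomized coordinate mirror descent. A strongly polynomial bound for linear programming, with exponent 50, has also been announced [26]. It is not comparable with ours.

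From [12] we take the plan of freezing one inverse and making a long step by cheap coordinate changes, controlled by an $\ell_1$ bound. Saving a logarithm by tolerating a polynomially outdated matrix is the idea of [2]. Our inner procedure uses an exponential potential, as in multiplicative weights methods [3], and a lazy update in the tradition of Karmarkar [14], checked on dyadic intervals as in [8]. The procedure is deterministic, and its cost is polynomial in the length of the step. With the help of sketches it also runs without the entries of the inverse. This last property lets us replace inversion by a block Lanczos process, whose expensive products are shared among different problems.

Section 2 collects the facts we use, and Section 3 states the algorithm. Section 4 proves convergence and shows how to finish with an exact solution. Section 5 treats problems with common matrices. Section 6 supplies a starting point and derives the two bounds. Section 7 contains remarks.

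## 2. Theoretical background

The problem to be solved is

$$\text{(P)}\qquad \min\ c^T\xi+\tfrac12\xi^TQ\xi\quad\text{s.t.}\quad A\xi=b,\ \ \xi\ge0 .$$

The data are integral, $A$ is $m\times n$ with $m\le n$ and $n\ge2$, and $Q$ is symmetric positive semidefinite. We are given an integer $L$ such that $2^L$ bounds $m+n$, all $|b_i|$ and $|c_j|$, and the absolute value of every minor of

$$\begin{bmatrix}Q&A^T\\A&0\end{bmatrix}.\tag{2.1}$$

The size defined in [19] has this property. As in [19], an exact arithmetic operation or a comparison has unit cost. Logarithms are to the base 2, $\|\cdot\|$ is the Euclidean norm, and $e$ is the vector of ones.

In Section 6 we turn (P) into a complementarity problem of order $N=n+2m+1$. Its data are a vector $q$ and a matrix $M$ with $M+M^T$ positive semidefinite. Put

$$z(x)=Mx+q,\qquad g(x)=x^Tz(x).$$

The gap $g$ is convex on all of $\mathbb R^N$. A point $x$ is *feasible* if $x\ge0$ and $z(x)\ge0$. It is a *solution* if, in addition, $g(x)=0$.

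**Proposition 2.1.** *If there is a feasible point, then there is a solution. For every solution $x^*$, with $z^*=z(x^*)$, and every $x\in\mathbb R^N$,*

$$g(x)\ge x^Tz^*+z(x)^Tx^*.\tag{2.2}$$

The first assertion is [7, Theorem 3.1.2]. The second follows by expanding $(x-x^*)^TM(x-x^*)\ge0$.

Our iterates lie in the wide neighborhood

$$\mathcal N(\mu)=\{x>0:\ x_iz_i(x)\ge\mu\text{ for all }i,\quad g(x)\le4N\mu\},\qquad\mu>0.$$

Let $\omega(p)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times n^p$ matrix, so that $\omega(1)=\omega$.

**Proposition 2.2.** (a) [5, 11] *Suppose that matrices of order $N$ can be multiplied in $O(N^\theta)$ operations, $\theta>2$. Then testing nonsingularity, inverting, and solving a consistent square system of any rank each take $O(N^\theta)$ operations.*

(b) [18] *The function $\omega(p)$ is convex, and $\omega(p)-p\to1$ as $p\to\infty$.*

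Define $f(p)=\omega(p)-p+1$ and, for $\delta>0$,

$$\beta(\delta)=\min_{0\le a\le1}\ \max\{f(a+\delta),\ 2+a(\omega-2)\}.\tag{2.3}$$

**Proposition 2.3.** *We have $2\le\beta(\delta)\le f(\delta)$, and hence $\beta(\delta)\to2$ as $\delta\to\infty$. If $\omega>2$, then $\beta(\delta)<\omega$ for every $\delta>0$.*

**Proof.** The size of the output gives $f\ge2$, so the choice $a=0$ proves the first assertion. Let $\omega>2$. The function $f$ is convex, equals $\omega$ at 1 and tends to 2. Hence $f(p)<\omega$ for all $p>1$. Any $a\in[0,1)$ with $a+\delta>1$ then makes both terms in (2.3) smaller than $\omega$. □

## 3. The algorithm

Fix an integer $\sigma$ with $2\le\sigma\le N$. One iteration will divide $\mu$ by more than $\sigma^2$.

Given $x\in\mathcal N(\mu)$, let $D=\operatorname{diag}(x)/\sigma$ and $\nu=\mu/\sigma^2$. The *scaled problem* has data $DMD/\nu$ and $Dq/\nu$. A pair $(x',z')$ of the original problem corresponds to $(D^{-1}x',Dz'/\nu)$, so all complementary products are divided by $\nu$. Within an iteration, $M$, $q$, $z$ and $g$ refer to the scaled problem. The current iterate becomes $\sigma e$, and

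$$z(\sigma e)\ge\sigma e,\qquad g(\sigma e)\le4N\sigma^2.\tag{3.1}$$

By Proposition 2.1, the scaled problem has a solution with

$$\|x^*\|_1+\|z^*\|_1\le4N\sigma.\tag{3.2}$$

The only matrix inverted is $I+M$. Since $x^T(I+M)x\ge\|x\|^2$ for all $x$, the inverse $J=(I+M)^{-1}$ exists and has operator norm at most 1.

Let $E$ be the piecewise linear function that interpolates $2^y$ at the integers. It is applied to vectors coordinatewise. We use the following parameters.

- $T$ is the least power of two with $T\ge8$ and $T\ge4\sigma\log(32NT)$.
- $W=16NT$, and $1/h$ is the least power of two with $1/h\ge8W$.
- $S=T/h=2^\ell$, $\rho=1/(4\ell)$ and $\gamma=1/(4\sigma^2)$.

Thus $T=O(\sigma\log N)$, $S=O(NT^2)$ and $\ell=O(\log N)$. A *window* is an interval $[k2^j,(k+1)2^j]\subseteq[0,S]$ with integers $j,k\ge0$.

The inner procedure proposes a positive pair $(u,v)$ whose products are near 1. It measures, by a residual $r$, how far this pair is from satisfying the linear equations. The residuals are accumulated in a vector $y$, and a lazily updated copy $\tilde y$ determines the next proposal.

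**Procedure 3.1.** Set $y^0=\tilde y^0=0$, and regard every coordinate as refreshed at time 0. For $t=0,\dots,S-1$, do the following.

1. Put
$$u^t=E(\tilde y^t),\qquad v^t=E(-\tilde y^t),\qquad w^t=u^t+v^t,$$
$$x^t=J(w^t-q),\qquad r^t=u^t-x^t,\qquad y^{t+1}=y^t-hr^t.$$
2. *Refresh* coordinate $i$ at time $t+1$, that is, set $\tilde y_i^{t+1}=y_i^{t+1}$, if one of these conditions holds:

   (a) $(t+1-t_i)hw_i^t\ge\frac14$, where $t_i$ is the time of its previous refresh;

   (b) $|y_i^{t+1}-y_i^{t'}|\ge\rho$ for some window $[t',t+1]$.

   Otherwise set $\tilde y_i^{t+1}=\tilde y_i^t$.

Return $\hat x=(1-\gamma)\bar x+\gamma\sigma e$, where $\bar x$ is the average of $x^0,\dots,x^{S-1}$.

**Algorithm 3.1.**

*Step 0:* Take $x\in\mathcal N(\mu_0)$ and a target $\mu_*\in(0,\mu_0)$. Set $\mu:=\mu_0$.

*Step 1:* Return $x$ if $\mu\le\mu_*$.

*Step 2:* Form the scaled problem and compute $J$.

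*Step 3:* Obtain $\hat x$ from Procedure 3.1.

*Step 4:* Set $x:=D\hat x$ and $\mu:=3\mu/(4\sigma^2)$. Repeat from Step 1.

## 4. Convergence results

The following theorem describes one iteration.

**Theorem 4.1.** *Let $x\in\mathcal N(\mu)$, and let $\sigma$ be an integer with $2\le\sigma\le N$. Then*

(a) *$D\hat x\in\mathcal N(\hat\mu)$, where $\hat\mu=3\mu/(4\sigma^2)$;*

(b) *given $J$, Procedure 3.1 takes $O(\sigma^2N^2\log^5N)$ operations.*

We prepare the proof with three lemmas. Let

$$\psi(y)=\int_0^y\bigl(E(\tau)-E(-\tau)\bigr)\,d\tau ,$$

and for a vector $y$ let $\Psi(y)=\sum_i\psi(y_i)$. The function $\psi$ is even and nonnegative.

**Lemma 4.1.** *Let $y\in\mathbb R$ and $w=E(y)+E(-y)$. Then*

$$1\le E(y)E(-y)\le\tfrac98,\qquad2^{|y|}\le w\le3\cdot2^{|y|},\qquad\psi(y)\ge2^{|y|}-3,$$

*and $\psi(y+d)\le\psi(y)+\psi'(y)d+wd^2$ whenever $|d|\le1$.*

**Proof.** If $\tau$ is the fractional part of $y$, the product equals $(1+\tau)(2-\tau)/2$, which lies in $[1,\frac98]$. The bounds on $w$ follow from $2^y\le E(y)\le2^{y+1}$ and $E(-|y|)\le1$. Since $\int_{-\infty}^0E=\frac32$, we have

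$$\psi(y)\ge(2^{|y|}-1)/\ln2-\tfrac32\ge2^{|y|}-3.$$

Finally, $\psi''(\tau)\le2^\tau+2^{-\tau}\le2w$ for almost all $\tau\in[y-1,y+1]$. Integrating twice gives the last inequality. □

The definition of $x^t$ says that $x^t+z(x^t)=w^t$. Therefore

$$x^t=u^t-r^t,\qquad z(x^t)=v^t+r^t,\tag{4.1}$$

$$g(x^t)=(u^t)^Tv^t+(r^t)^T(u^t-v^t)-\|r^t\|^2.\tag{4.2}$$

The time interval since the last refresh of a coordinate splits into at most $2\ell$ windows, and condition (b) failed for that coordinate on each of them. Hence

$$\|y^t-\tilde y^t\|_\infty\le\tfrac12\qquad(0\le t\le S).\tag{4.3}$$

Define $w^S$ from $\tilde y^S$ as in the procedure.

**Lemma 4.2.** *For $0\le t\le S$,*

$$\|w^t\|_1\le W,\qquad\|y^t\|_\infty\le T/(4\sigma),\tag{4.4}$$

$$\Psi(y^t)+h\sum_{j<t}\Bigl(g(x^j)+\tfrac12\|r^j\|^2\Bigr)\le\tfrac98NT,\tag{4.5}$$

$$\Psi(y^t)+\tfrac h2\sum_{j<t}\|r^j\|^2\le\tfrac{17}8NT.\tag{4.6}$$

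**Proof.** We use induction on $t$. The case $t=0$ is clear. Let $t\ge1$, and assume $\|w^j\|_1\le W$ for all $j<t$.

Since $x^j-x^*=J(w^j-x^*-z^*)$, inequality (3.2) gives

$$\|r^j\|\le\|u^j\|+\|x^*\|+\|w^j\|+\|x^*+z^*\|\le2W+8N\sigma\le4W .$$

Thus $h\|r^j\|\le\frac12$. Together with (4.3), this yields

$$\|y^{j+1}-\tilde y^j\|_\infty\le1\qquad(j<t).\tag{4.7}$$

Lemma 4.1 gives $\|\tilde y^{t-1}\|_\infty\le\log W$. So $\|y^t\|_\infty\le\log(2W)\le T/(4\sigma)$, which is the second part of (4.4).

Now fix $i$ and cut $[0,t]$ at the refresh times of $i$. Consider a piece $[t_0,t_1]$. For $t_0\le j<t_1$, the values $u_i^j,v_i^j,w_i^j$ are constants $u_i,v_i,w_i$, and $\psi'(y_i^{t_0})=u_i-v_i$. By condition (a), $(t_1-1-t_0)hw_i<\frac14$. As $hw_i\le\frac18$, it follows that $(t_1-t_0)hw_i\le\frac12$.

By (4.7), the last inequality of Lemma 4.1 applies with $d=y_i^{t_1}-y_i^{t_0}=-h\sum_{j=t_0}^{t_1-1}r_i^j$. Bounding $d^2$ by the Cauchy–Schwarz inequality, we obtain

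$$\psi(y_i^{t_1})-\psi(y_i^{t_0})\le-h\sum_{j=t_0}^{t_1-1}r_i^j(u_i-v_i)+\frac h2\sum_{j=t_0}^{t_1-1}(r_i^j)^2 .$$

Sum over all pieces and all coordinates, and substitute (4.2):

$$\Psi(y^t)\le h\sum_{j<t}\Bigl((u^j)^Tv^j-g(x^j)-\tfrac12\|r^j\|^2\Bigr).$$

Since $(u^j)^Tv^j\le\frac98N$ and $ht\le T$, this proves (4.5).

The points $x^j$ may be infeasible, so their gaps may be negative. However, (2.2), (4.1) and the positivity of $u^j,v^j$ give $g(x^j)\ge(r^j)^T(x^*-z^*)$. By (3.2),

$$h\sum_{j<t}g(x^j)\ge-(y^t)^T(x^*-z^*)\ge-\frac T{4\sigma}\cdot4N\sigma=-NT .$$

Combining this with (4.5) proves (4.6).

Finally, Lemma 4.1 and (4.3) give $w_i^t\le6\cdot2^{|y_i^t|}\le6(\psi(y_i^t)+3)$. As $T\ge8$,

$$\|w^t\|_1\le\tfrac{51}4NT+18N\le W .$$

This closes the induction. □

For a window $I=[t',t'']$, write $d^I=y^{t''}-y^{t'}$.

**Lemma 4.3.** *We have $\sum_I\|d^I\|^2\le5(\ell+1)NT^2$, where the sum is over all windows. The number of refreshes is $O(NT^2\ell^3)$.*

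**Proof.** The Cauchy–Schwarz inequality gives $\|d^I\|^2\le Th\sum_{t'\le j<t''}\|r^j\|^2$. Each index $j$ occurs for $\ell+1$ windows, so the first assertion follows from (4.6).

A refresh under condition (b) accounts for at least $\rho^2$ of this sum. There are therefore $O(NT^2\ell^3)$ such refreshes. A refresh under condition (a) accounts for at least $\frac14$ of $h\sum_{j<S}\|w^j\|_1\le TW$. There are at most $64NT^2$ of those. □

**Proof of Theorem 4.1.** (a) Let bars denote averages over $t=0,\dots,S-1$. Then $\bar r=-y^S/T$, so (4.4) gives $\|\bar r\|_\infty\le1/(4\sigma)=\gamma\sigma$. From (3.1) and (4.1),

$$\hat x\ge(1-\gamma)\bar u>0,\qquad z(\hat x)\ge(1-\gamma)\bar v>0 .$$

Every product $u_i^tv_i^t$ is at least 1, so $\bar u_i\bar v_i\ge1$ by the Cauchy–Schwarz inequality. Since $\gamma\le\frac1{16}$, we get $\hat x_iz_i(\hat x)\ge\frac34$.

Convexity of $g$ and (4.5) give $g(\bar x)\le\frac98N$. Using convexity again, together with (3.1),

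$$g(\hat x)\le\tfrac98N+4N\sigma^2\gamma\le3N .$$

Undoing the scaling multiplies the products by $\nu$. As $\hat\mu=\frac34\nu$, part (a) follows.

(b) Computing $x^0$ costs $O(N^2)$. A refresh needs two evaluations of $E$ at arguments of size $O(\log N)$, which take $O(\log N)$ operations. It changes one entry of $w^t$, so $x^t$ is corrected with one column of $J$ in $O(N)$ operations. All other work costs $O(N)$ per time step and $O(N)$ per window, and there are fewer than $2S$ windows. By Lemma 4.3 the total is $O(N^2T^2\ell^3)=O(\sigma^2N^2\log^5N)$. □

**Corollary 4.1.** *Algorithm 3.1 stops after at most $\lceil\log(\mu_0/\mu_*)/(2\log\sigma)\rceil$ iterations, with a point of $\mathcal N(\mu)$ for some $\mu\le\mu_*$.*

We return to the unscaled problem. The final step in [19] costs $O(n^3)$ operations, which may exceed our budget. We use instead a projection of the kind introduced by Ye [25].

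**Proposition 4.1.** *Let $M$ and $q$ be integral, and let $\Delta\ge1$ bound the absolute values of the minors of $M$. Let $x\in\mathcal N(\mu)$ with $\mu\le1/(200N^6\Delta^4)$. Then a solution can be computed with $O(N^2)$ operations and the solution of one consistent linear system. The matrix of that system is $M\Sigma_1M^T+\Sigma_2$, where $\Sigma_1$ and $\Sigma_2$ are diagonal with entries 0 or 1.*

**Proof.** Put $\Gamma=[-M\ \ I]$, $\zeta=(x,z(x))$ and $\mathcal F=\{\zeta'\ge0:\Gamma\zeta'=q\}$. We identify solutions with the corresponding points of $\mathcal F$. By Cramer's rule, a nonzero coordinate of a vertex of $\mathcal F$ is at least $1/\Delta$. Let $\eta=2\sqrt{N\mu}$ and $\kappa=1/(4N\Delta)$. The bound on $\mu$ implies

$$\sqrt{2N}\,N\Delta\eta<\kappa .\tag{4.8}$$

We first show that some solution lies near $\zeta$. Let $\mathcal Z$ contain, for each complementary pair, the index of the smaller entry of $\zeta$. These entries are at most $\eta$, so their sum is less than $1/\Delta$. Minimizing that sum over $\mathcal F$ therefore gives a vertex $\zeta^0$ that vanishes on $\mathcal Z$.

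Write $\zeta^0-\zeta$ as a sum of elementary (support-minimal) vectors of $\ker\Gamma$ that agree with it in sign [22]. In each of these vectors, two nonzero entries differ in magnitude by a factor of at most $\Delta$. Add to $\zeta$ only those vectors whose support meets $\mathcal Z$. The result $\zeta^1$ lies coordinatewise between $\zeta$ and $\zeta^0$ and vanishes on $\mathcal Z$. It is thus a solution, and

$$\|\zeta^1-\zeta\|_\infty\le\Delta\sum_{j\in\mathcal Z}\zeta_j\le N\Delta\eta .\tag{4.9}$$

Next, let $\mathcal B$ be the set of indices at which some solution is positive. If $j\notin\mathcal B$, then $\zeta_j<\kappa$ by (4.8) and (4.9). If $j\in\mathcal B$, take a solution that is positive at $j$. The smallest face of $\mathcal F$ containing it consists of solutions. On that face, the $j$th coordinate is either unbounded or maximized at a vertex. Hence some solution has $j$th coordinate at least $1/\Delta$. By (2.2), the entry of $\zeta$ complementary to $j$ is at most $4N\mu\Delta$, and so $\zeta_j\ge\kappa$.

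Thus $\mathcal B=\{j:\zeta_j\ge\kappa\}$. Since $\eta<\kappa$, this set contains no complementary pair.

Project $\zeta$ orthogonally onto the affine space of vectors $\zeta'$ that are supported in $\mathcal B$ and satisfy $\Gamma\zeta'=q$. This space contains $\zeta^1$. By (4.8) and (4.9), the projection is at distance less than $\kappa$ from $\zeta$. It is therefore positive on $\mathcal B$, and it is a solution.

If $\Sigma$ is the diagonal indicator matrix of $\mathcal B$, the projection equals $\Sigma\zeta+\Sigma\Gamma^Tu$ for any $u$ with $\Gamma\Sigma\Gamma^Tu=q-\Gamma\Sigma\zeta$. This is the stated system. □

## 5. A cheaper form of the inverse

Problems with the same matrix $M$ generally have different scalings $D$, so they cannot use a common inverse. They can, however, share their multiplications by $M$. To exploit this, we first observe that the entries of $J$ are not needed.

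**Proposition 5.1.** *Let $\sigma=2$ and $x\in\mathcal N(\mu)$. Suppose that we are given matrices $U,V$, each with $N$ rows and at most $2N$ columns, such that $J=UV^T$. Then a point of $\mathcal N(3\mu/16)$ can be found in $O(N^2\log^7N)$ expected operations.*

The proof, which uses the tree of sketches of [8], is in Appendix A.

For the rest of this section, fix $\delta>0$, let $K=\Theta(N^\delta)$ and write $\beta=\beta(\delta)$. The constant $\varepsilon>0$ is arbitrary, so logarithmic factors may be absorbed into $N^\varepsilon$.

Call matrices $H_1,\dots,H_K$ of order $N$ a *shared family* if they are given by one expression of bounded length, built from sums and products, in which each operand is either diagonal or independent of $k$.

Let $a$ attain the minimum in (2.3), and put $s=\lceil N^a\rceil$. Suppose that each $H_k$ must be multiplied by its own $N\times s$ block. Diagonal operands cost $O(KNs)$ in all. For an operand independent of $k$, we place the blocks side by side and form a single product with an $N\times Ks$ matrix. Hence $O(N/s)$ rounds of such multiplications cost

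$$O\bigl(N^{1-a}N^{\omega(a+\delta)+\varepsilon}\bigr)=O\bigl(KN^{f(a+\delta)+\varepsilon}\bigr).\tag{5.1}$$

These rounds suffice to factor the inverses. We use the block Lanczos recurrence [20] with a random diagonal scaling [10]. Block Krylov representations of an inverse also appear in [9].

Let $H$ be symmetric positive semidefinite. After bordering it by an identity matrix, which less than doubles its order, we may assume that $s$ divides $N$. The extra rows of $U$ and $V$ are deleted at the end.

**Procedure 5.1.** Draw the diagonal entries of a diagonal matrix $\Lambda$, and the entries of an $N\times s$ matrix $P_0$, independently and uniformly from $\{1,\dots,2N^2\}$. Let $G=\Lambda H\Lambda$, without forming this matrix. For $j=0,\dots,N/s-1$, compute

$$Y_j=GP_j,\qquad C_j=P_j^TY_j .$$

Report failure if $C_j$ is singular. Otherwise set

$$P_{j+1}=Y_j-P_jC_j^{-1}(Y_j^TY_j)-P_{j-1}C_{j-1}^{-1}(Y_{j-1}^TY_j),$$

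omitting the last term when $j=0$. With $P=[P_0\ \cdots\ P_{N/s-1}]$ and $C=\operatorname{diag}(C_0,\dots,C_{N/s-1})$, return $U=\Lambda PC^{-1}$ and $V=\Lambda P$.

**Proposition 5.2.** (a) *If Procedure 5.1 succeeds, then $H$ is nonsingular and $H^{-1}=UV^T$.*

(b) *If $H$ is positive definite, it succeeds with probability at least $\frac12$.*

(c) *Running it once for every member of a shared family takes $O(KN^{\beta+\varepsilon})$ operations.*

**Proof.** (a) We show by induction that $P_i^TGP_{j+1}=0$ for $i\le j$. For $i=j$ and $i=j-1$, this follows from the coefficients of the recurrence. For $i<j-1$, the expression reduces to $Y_i^TGP_j$. It vanishes because the columns of $Y_i$ lie in the span of those of $P_0,\dots,P_{i+1}$.

Hence $P^TGP=C$. As $P$ is square and $C$ is nonsingular, $G^{-1}=PC^{-1}P^T$. This gives (a).

(b) Consider the determinant of $[P_0\ \ GP_0\ \cdots\ G^{N/s-1}P_0]$. Each $P_j$ equals $G^jP_0$ plus a combination of the earlier blocks of this matrix. So if the determinant is nonzero, every $P_j$ with $j<N/s$ has full column rank, and every $C_j$ is positive definite.

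The determinant is a polynomial of degree at most $N^2$ in the random entries. To see that it is not the zero polynomial, take $\Lambda=\operatorname{diag}(\tau,\tau^2,\dots,\tau^N)$. The $i$th smallest eigenvalue of $G$ lies between $\lambda_{\min}(H)\tau^{2i}$ and $\lambda_{\max}(H)\tau^{2i}$. For large $\tau$ the eigenvalues are therefore distinct, and $G$ has a cyclic vector $v$. If the columns of $P_0$ are $G^{iN/s}v$ for $0\le i<s$, the determinant is nonzero. The Schwartz–Zippel lemma [23] now gives (b).

(c) The cost of the blocks $Y_j$ is (5.1). For each member of the family, the remaining work, including the formation of $U$, consists of $O((N/s)^2)$ products and inversions of order $s$. It costs $O(N^2s^{\omega-2+\varepsilon})$. By (2.3), both contributions are within the bound. □

**Corollary 5.1.** *Each of the following tasks takes $O(KN^{\beta+\varepsilon})$ expected operations:*

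(a) *for $K$ complementarity problems with the same matrix $M$, passing from a point of $\mathcal N(\mu)$ to a point of $\mathcal N(3\mu/16)$ in each, where $\mu$ may depend on the problem;*

(b) *solving $K$ consistent systems $H_ku_k=p_k$ whose matrices form a shared family of symmetric positive semidefinite matrices.*

**Proof.** (a) Let $F_k=I+D_kMD_k/\nu_k$. The matrices $F_k^TF_k$ are positive definite and form a shared family. Repeat Procedure 5.1 until it has succeeded for each of them. The expected number of repetitions is $O(\log(2K))$. Then $F_k^{-1}=U_k(F_kV_k)^T$, and the products $F_kV_k$ cost (5.1). Now apply Proposition 5.1 to each problem.

(b) Draw one matrix $R$ of order $N$ with independent entries, uniform in $\{1,\dots,4KN\}$. Let $R_j$ consist of its first $j$ columns, and let $j_k$ be the nullity of $H_k$. By the Schwartz–Zippel lemma and a union bound, with probability at least $\frac34$ the range of $R_{j_k}$ is a complement of the range of $H_k$ for every $k$. In that event, $H_k+R_jR_j^T$ is nonsingular exactly when $j\ge j_k$.

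These matrices form a shared family even if $j$ depends on $k$, because $R_jR_j^T=R\Sigma R^T$ with $\Sigma$ diagonal. We search for all the $j_k$ simultaneously by bisection. Each test of nonsingularity consists of $O(\log(KN))$ runs of Procedure 5.1. With probability at least $\frac34$, all tests are correct and we obtain the factored inverses at $j=j_k$. We then compute

$$u_k=(H_k+R_{j_k}R_{j_k}^T)^{-1}p_k .$$

The vector $H_ku_k-p_k=-R_{j_k}R_{j_k}^Tu_k$ lies in two complementary subspaces, so it is zero. We check all the systems in $O(KN^2)$ operations and start again if any is unsolved. Each attempt succeeds with probability at least $\frac12$. □

## 6. Initialization of the algorithm

Write the multiplier of $A\xi=b$ as a difference of two nonnegative vectors. The optimality conditions of (P) then form the complementarity problem with data

$$M_0=\begin{bmatrix}Q&-A^T&A^T\\A&0&0\\-A&0&0\end{bmatrix},\qquad q_0=\begin{pmatrix}c\\-b\\b\end{pmatrix}.$$

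To obtain an interior point, we add an artificial variable as in [15]. Let $\lambda=N2^{2L}$ and

$$M=\begin{bmatrix}M_0&e\\-e^T&0\end{bmatrix},\qquad q=\begin{pmatrix}q_0\\N\lambda\end{pmatrix}.\tag{6.1}$$

The matrix $M+M^T$ is positive semidefinite, and $M$ depends only on $A$ and $Q$.

The matrix $M_0$ arises from (2.1) by repeating rows and columns and changing their signs. Its minors are thus at most $2^L$ in absolute value. Expansion along the last row and column shows that the minors of $M$ are bounded by $\Delta=N^22^L$.

Let $\alpha=3\|\lambda M_0e+q_0\|_\infty+3$ and $x=(\lambda e,\alpha)$. Then $z_i(x)\in[\frac23\alpha,\frac43\alpha]$ for $i<N$, and $z_N(x)=\lambda$. Hence

$$x\in\mathcal N(\mu_0),\qquad\mu_0=\tfrac23\alpha\lambda=2^{O(L)}.\tag{6.2}$$

**Lemma 6.1.** *Let $x$ be any solution of the problem with data (6.1). Then (P) has an optimal solution if and only if $x_N=0$. In that case, the first $n$ coordinates of $x$ form one.*

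**Proof.** If $x_N=0$, the remaining coordinates satisfy the optimality conditions of (P).

Conversely, suppose that (P) has an optimal solution. Then the problem with data $(M_0,q_0)$ has a solution, and hence one at a vertex of its feasible set. By Cramer's rule, the coordinates of this vertex are at most $\lambda$. Appending a zero gives a solution $x^*$ for (6.1) with $z_N^*\ge\lambda>0$. Inequality (2.2) yields $0=g(x)\ge x_Nz_N^*$, so $x_N=0$. □

If $x_N>0$, then (P) is infeasible or unbounded, because a feasible convex QP problem that is bounded below attains its minimum. A second run with $c=0$ separates the two cases, since the objective is then nonnegative. By *solving* (P) we mean finding an exact optimal solution or deciding which of these two cases holds.

**Theorem 6.1.** *Fix $\varepsilon\in(0,1]$. Problem (P) can be solved deterministically with $O(L/\log n)$ iterations and at most two further linear systems of order $O(n)$. Each iteration takes one inversion of order $O(n)$ and $O(n^{2+\varepsilon})$ other operations.*

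*Consequently, if matrices of order $n$ can be multiplied in $O(n^\theta)$ operations, where $2<\theta\le3$, then (P) can be solved in*

$$O\!\left(\frac{n^\theta L}{\log n}\right)$$

*arithmetic operations.*

**Proof.** Run Algorithm 3.1 from (6.2), with $\sigma=\max\{2,\lfloor N^{\varepsilon/3}\rfloor\}$ and $\mu_*=1/(200N^6\Delta^4)$. We have $\log(\mu_0/\mu_*)=O(L)$ and $L\ge\log n$. Corollary 4.1 therefore gives $O(L/\log n)$ iterations, and Theorem 4.1(b) gives their cost. Proposition 4.1 and Lemma 6.1 complete the solution, with a second run if needed. For the last assertion, take $\varepsilon=\theta-2$ and use Proposition 2.2(a). □

**Theorem 6.2.** *Fix $\delta>0$ and $\varepsilon>0$. Suppose that at least $n^\delta$ problems (P) are given together, with the same $A$ and $Q$, arbitrary vectors $b$ and $c$, and a common size bound $L$. A randomized algorithm, whose answers are always correct, solves all of them in*

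$$O\bigl(n^{\beta(\delta)+\varepsilon}L\bigr)$$

*expected arithmetic operations per problem. If $\omega>2$, then $\beta(\delta)<\omega$. Moreover, $\beta(\delta)\to2$ as $\delta\to\infty$.*

**Proof.** Divide the problems into groups of $K=\lceil n^\delta\rceil$, filling the last group with repetitions. This at most doubles their number. All problems have the same matrix (6.1).

Start each problem from its point (6.2). After $O(L)$ applications of Corollary 5.1(a), Proposition 4.1 applies to every problem in the group. The matrices of the final systems are positive semidefinite and form a shared family, so Corollary 5.1(b) solves them. Lemma 6.1 interprets the results. The second runs, with $c=0$, have the same matrix and are handled in the same way. The assertions about $\beta$ are Proposition 2.3. □

## 7. Remarks

An iteration of Algorithm 3.1 does more than take a Newton step, so the comparison with [19] should be made on total operations. The saving in Theorem 6.1 holds relative to each fixed multiplication algorithm of exponent $\theta>2$. It is not visible in a bound written as $n^{\omega+o(1)}L$. One consequence of Corollary 4.1 is that a bounded number of inversions reduces $\mu$ by any fixed power of $n$.

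The saving in Theorem 6.2 is in the exponent, and it persists under any future improvement of $\omega$ short of $\omega=2$. As a numerical example, the bound $\omega(3)<4.21$ of [16] gives $\beta(3)<2.21$. This is below even the value $9/4$ recently announced as an upper bound for $\omega$ [21]. None of our proofs depends on that announcement.

Theorem 6.2 applies, for instance, to projecting many points onto one polyhedron in standard form, and to nonnegative least squares with many right hand sides. The problems must be available together. The iterations of a single problem cannot be grouped in the same way, because each scaling depends on the preceding iterate. We leave open whether a single problem admits a polynomial saving when $L$ is large.

We make no claim about bit complexity or numerical stability. Procedure 5.1 in particular relies on exact arithmetic.

## Appendix A

**Proof of Proposition 5.1.** We simulate Procedure 3.1 without forming $x^t$, $r^t$ or $y^t$. Maintain $k^t=V^T(w^t-q)$, at a cost of $O(N^2)$ initially and $O(N)$ per refresh. Maintain also the two sums in

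$$y^t=-h\sum_{j<t}u^j+U\Bigl(h\sum_{j<t}k^j\Bigr),$$

at a cost of $O(N)$ per time step, and store them at the start of each window. Any one entry of $y^t$ or of $d^I$ then costs $O(N)$, and $\bar x$ costs $O(N^2)$. Condition (a) is checked directly.

It remains to find, for each window $I$, all $i$ with $|d_i^I|\ge\rho$. We know vectors $p,p'$ such that $d^I=p+Up'$.

Arrange the coordinates as the leaves of a balanced binary tree, and identify each node with its set $X$ of leaves. Draw a $\chi\times N$ matrix $\Pi$ of independent random signs. Let $\Pi_X$ be $\Pi$ with the columns outside $X$ set to zero. For a fixed vector $d$, with restriction $d_X$ to $X$, the estimate

$$\tfrac12\|d_X\|^2\le\chi^{-1}\|\Pi_Xd\|^2\le\tfrac32\|d_X\|^2\tag{A.1}$$

fails with probability at most $2\exp(-\chi/24)$ [1]. The vectors $d^I$ of the exact procedure do not depend on $\Pi$, and there are $O(NS)$ pairs $(X,I)$. So for some $\chi=O(\log N)$, with probability at least $\frac12$, (A.1) holds for all these pairs. Assume that it does.

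Compute all matrices $\Pi_XU$ by summing up the tree, in $O(\chi N^2)$ operations. Each vector $\Pi_Xd^I=\Pi_Xp+(\Pi_XU)p'$ then costs $O(\chi N)$.

For each window, search downward from the root. Continue below a node only if its estimate in (A.1) is at least $\rho^2/2$, and compute $d_i^I$ exactly at every leaf reached. By the lower bound in (A.1), every $i$ with $|d_i^I|\ge\rho$ is found. By induction on time, the simulation therefore makes exactly the refreshes of Procedure 3.1.

By the upper bound in (A.1), a node below which the search continues satisfies $\|d^I_X\|^2\ge\rho^2/3$. Each level of the tree has at most $3\|d^I\|^2/\rho^2$ such nodes. Lemma 4.3 bounds the total number of nodes examined by

$$O(S+NT^2\ell^3\log N)=O(N\log^6N).$$

The simulation thus takes $O(N^2\log^7N)$ operations. By Theorem 4.1(a), its unscaled output lies in $\mathcal N(3\mu/16)$.

Finally, abandon any attempt that exceeds this operation bound, and test the output of a completed attempt for membership in $\mathcal N(3\mu/16)$, in $O(N^2)$ operations. After a failure, repeat with a new $\Pi$. The expected number of attempts is at most two. □
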